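# Absorbing random-walk centrality with restarts: Tight approximability under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-ARW-Centrality problem of Mavroforakis, Mathioudakis and Gionis asks for $k$ nodes that absorb a random walk as quickly as possible. The walk starts at given query nodes and restarts there with probability $\alpha$ at each step. Their approximation guarantee concerns an auxiliary gain function. We study the absorption time itself and show that, under the Exponential Time Hypothesis (ETH), its approximation threshold is exactly $1/\alpha$ for every fixed rational $\alpha\in(0,1)$.

The upper bound is unconditional. For any query nodes in a weighted directed graph, a randomized algorithm attains ratio $(1+\varepsilon)/\alpha$ with one personalized PageRank computation and, for fixed $\alpha$ and $\varepsilon$, $O(k\log^2 n)$ further operations. The lower bound holds even on unweighted undirected graphs, and rests on an entropy inequality for families of independent sets. We also improve the ratio $1-1/e$ for the gain function, for every fixed $\alpha$.

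## I. Introduction

Random walks give a natural way to say that a group of nodes is central: a walk should run into the group soon. Mavroforakis, Mathioudakis and Gionis [1] made this idea query-dependent. Their walk starts at a set $Q$ of query nodes, such as the pages that match a web search, and jumps back to $Q$ with probability $\alpha$ at each step. The task is to choose $k$ absorbing nodes that minimize the expected length of the walk.

They proved that the problem is NP-hard. They also showed that a greedy algorithm, running in time $O(kn^3)$, approximates the *gain* over the best single node. Their experiments, with $\alpha=0.15$, favored the much faster heuristic of taking the $k$ nodes of largest personalized PageRank. Neither method has a bounded ratio for the absorption time (Section IV). This leaves two questions: what ratio is possible, and can it be reached at the speed of PageRank?

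We answer both questions for walks with restarts. Our results are the following.

- Under ETH, no polynomial-time algorithm has a constant ratio below $1/\alpha$, for any fixed rational $\alpha\in(0,1)$. This holds for unweighted undirected graphs, uniform starts on $Q$, and unrestricted candidates (Theorem 1).
- Ratio $(1+\varepsilon)/\alpha$ is achievable for all graphs, query nodes and candidates. For fixed $\alpha$ and $\varepsilon$, a randomized version runs in nearly linear time whenever the query nodes are candidates (Theorem 2).
- For fixed $\alpha$, the gain can be approximated within $1-1/e+\sqrt\alpha/40$ in randomized polynomial time (Theorem 3).

The lower bound is a worst-case statement for a budget of exactly $k$ nodes. It does not exclude better ratios when the optimum is large or when extra nodes are allowed.

Section II reviews earlier work and Section III states the problem. Section IV expresses the objective through a discounted hitting probability. Section V proves the lower bound, Section VI gives the algorithms, and Section VII concludes. Two technical proofs appear in the Appendix.

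## II. Related work

Several papers select nodes that are quickly hit by a random walk. They consider walks of bounded length [2], uniform starts [3] and stationary starts [4]. As in [1], their guarantees apply to a shifted objective and follow from the greedy bound for submodular functions [5]. The same bound applies to intercepting Markovian evaders [6] and to discounted hitting probabilities [7]. Adriaens et al. [8] minimize hitting times directly, in a model where edges are added. We know of no earlier multiplicative guarantee for the objective of [1] with arbitrary query nodes.

Our lower bound uses birthday repetition, due to Aaronson et al. [9]. The closest precedents are the ETH lower bounds for densest $k$-subgraph by Braverman et al. [10], who also argue through entropy, and by Manurangsi [11]. Our intermediate problem resembles small-set bipartite vertex expansion [12]. To obtain the exact constant, however, we must rule out solutions that capture even a small fraction of each neighborhood, as in the Small-Set Expansion Hypothesis [13]. We derive the one-sided statement that we need from ETH. The proof combines the Motzkin–Straus theorem [14] with the blowing-up method [15]. Chao and Yu [16] develop related connections between entropy and Turán's theorem.

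Our algorithms use the coverage relaxation and pipage rounding of Ageev and Sviridenko [17], the Frank–Wolfe method [18], and sampling in the style of Borgs et al. [19]. What is new there is the analysis of rounding in the presence of restarts.

## III. Problem definition

Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges. It may be directed and weighted, and every node has an outgoing edge. Let $\mathbf P$ be the transition matrix of its random walk, and let $\mathbf s$ be a probability distribution on the query nodes $Q\subseteq V$.

The *restarting walk* begins at a node drawn from $\mathbf s$. At each step it jumps to a fresh sample from $\mathbf s$ with probability $\alpha\in(0,1)$, and otherwise moves according to $\mathbf P$. We write $\mathrm{ac}(C)$ for the expected number of steps until it is in $C$. A walk that begins in $C$ takes zero steps.

**Problem 1** ($k$-ARW-Centrality [1]). *Given $G$, $Q$, $\mathbf s$, $\alpha$, candidates $D\subseteq V$ and an integer $1\le k\le|D|$, find $C\subseteq D$ with $|C|=k$ that minimizes $\mathrm{ac}(C)$.*

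All input numbers are rational. We denote an optimal set by $C^*$, write $\mathrm{OPT}=\mathrm{ac}(C^*)$, and assume that $\mathrm{OPT}$ is finite. Throughout, $\theta=1-\alpha$.

## IV. Absorbing random walks with restarts

Let $X_0,X_1,\dots$ be the walk *without* restarts, with $X_0\sim\mathbf s$. Let $\tau_C$ be the first time that it is in $C$, and define
$$p(C)=\mathbb E\big[\theta^{\tau_C}\big]=\alpha\sum_{t\ge0}\theta^t\Pr[\tau_C\le t],\qquad p^*=p(C^*).$$
The function $p$ is a weighted coverage function, so it is monotone and submodular. The following renewal identity is standard for processes with restarts; see, e.g., [20].

**Proposition 1.** *For every $C$,*
$$\mathrm{ac}(C)=\frac{1-p(C)}{\alpha\,p(C)}.\tag{1}$$

*Proof.* The time $\zeta$ of the first restart satisfies $\Pr[\zeta>t]=\theta^t$. Absorption precedes it with probability $\Pr[\tau_C<\zeta]=p(C)$. Moreover,
$$\mathbb E\min(\tau_C,\zeta)=\sum_{t\ge0}\theta^t\Pr[\tau_C>t]=\frac{1-p(C)}{\alpha}.$$
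If $p(C)>0$, then $\mathrm{ac}(C)$ is finite and equals $\mathbb E\min(\tau_C,\zeta)+(1-p(C))\,\mathrm{ac}(C)$. If $p(C)=0$, both sides of (1) are infinite. ∎

Let $\pi=\alpha\sum_{t\ge0}\theta^t\,\mathbf s\mathbf P^t$ be the personalized PageRank vector.

**Proposition 2.** *For every $C$,*
$$\alpha\,(1-\mathbf s(C))\le1-p(C)\le1-\mathbf s(C),\qquad \alpha\,p(C)\le\pi(C)\le p(C).$$

*Proof.* The quantity $1-\theta^{\tau_C}$ is zero if $X_0\in C$, and lies in $[\alpha,1]$ otherwise. For the second pair, use $\Pr[\tau_C=t]\le\Pr[X_t\in C]\le\Pr[\tau_C\le t]$. ∎

**Consequences for the algorithms of [1].** By (1), Greedy makes the same choices for $\mathrm{ac}$ as for $p$, so it reaches $p(C)\ge(1-1/e)p^*$ [5]. The PageRank heuristic PPR reaches $p(C)\ge\alpha p^*$ by Proposition 2. Therefore
$$\mathrm{ac}(\mathsf{Greedy})\le\frac{e}{e-1}\mathrm{OPT}+\frac1{(e-1)\alpha},\qquad \mathrm{ac}(\mathsf{PPR})\le\frac{\mathrm{OPT}}{\alpha}+\frac{\theta}{\alpha^2}.$$

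The additive terms cannot be dropped. Take a star with $k>1/(\alpha\theta)$ leaves, let $\mathbf s$ be uniform on the leaves, and let $D=V$. Then $\mathrm{OPT}=0$. The center has $p=\theta$ and $\pi\ge\alpha\theta$, while a leaf has $\pi\le1/k$ and $p\le1/(\alpha k)$. Both algorithms select the center, miss a leaf, and return a positive value.

## V. Problem characterization

We now prove the lower bound. In our instances the budget leaves some query nodes unselected. A good solution leaves out nodes that have few neighbors in total, and selects those neighbors. Their walks then end after one step. We show that it is hard to do noticeably better than letting these walks run until they restart, which takes $1/\alpha$ steps on average.

The query nodes will be the independent sets of size $2\ell$ in an auxiliary graph. Their neighbors will be their subsets of size $\ell$, which we call *halves*. The next proposition limits how many such sets can share a small family of halves.

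**Proposition 3 (Shared halves).** *Let $J$ be a graph with $\nu$ vertices and independence number at most $b$, and let $\varepsilon\in(0,1)$. Let $\mathcal W$ be a family of $\ell$-sets of vertices. Let $\mathcal U$ be a nonempty family of independent $2\ell$-sets, each having at least an $\varepsilon$ fraction of its halves in $\mathcal W$. Then*
$$\ln\frac{(2\ell)!\,|\mathcal U|}{(\ell!\,|\mathcal W|)^2}\le-\frac{\ell^2}{b}+4\sqrt{2\ell\ln(1/\varepsilon)}\,\ln\nu+2\ln(\ell+1).$$

*Proof.* Choose $A\in\mathcal U$ uniformly, and list its elements in uniformly random order as $Y_1,\dots,Y_{2\ell}$. With $\mathrm H$ denoting entropy in nats,
$$\mathrm H(Y_1,\dots,Y_{2\ell})=\ln\big((2\ell)!\,|\mathcal U|\big).$$

Put $h_j=\mathrm H(Y_j\mid Y_{<j})$. For $j<2\ell$, and given any value of $Y_{<j}$, the variables $Y_j$ and $Y_{j+1}$ have a common law $\mu$. Hence
$$h_j-h_{j+1}=\mathrm I(Y_j;Y_{j+1}\mid Y_{<j}).$$
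Their conditional joint law is supported on the set $S$ of ordered pairs of distinct nonadjacent vertices. The Motzkin–Straus theorem [14], applied to the complement of $J$, states that $(\mu\otimes\mu)(S)\le1-1/b$ for every distribution $\mu$. Any law supported on $S$ has relative entropy at least $-\ln(\mu\otimes\mu)(S)\ge1/b$ with respect to $\mu\otimes\mu$.

Thus $h_{j+1}\le h_j-1/b$, and so $h_{j+\ell}\le h_j-\ell/b$. Summing over $j\le\ell$ gives
$$\mathrm H(Y_1,\dots,Y_{2\ell})\le2\,\mathrm H(Y_1,\dots,Y_\ell)-\frac{\ell^2}{b}.\tag{2}$$

Now let $B=\{Y_1,\dots,Y_\ell\}$ and $d=\min_{B'\in\mathcal W}|B\setminus B'|$. Fix $A$ and reveal $Y_1,\dots,Y_\ell$ one at a time. The continuations after two possible values of $Y_j$ can be coupled by transposing those values. This replaces at most one element of $B$, and so changes $d$ by at most one. The Doob martingale of $d$ therefore has increments bounded by one, and Azuma's inequality gives
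$$\varepsilon\le\Pr[d=0\mid A]\le\exp\!\big(-\mathbb E[d\mid A]^2/(2\ell)\big).$$
It follows that $\mathbb E d\le\sqrt{2\ell\ln(1/\varepsilon)}$.

The set $B$ is determined by a nearest member of $\mathcal W$, the number $d$, the $d$ vertices removed and the $d$ vertices added. Accounting also for the order of its elements,
$$\mathrm H(Y_1,\dots,Y_\ell)\le\ln\big(\ell!\,|\mathcal W|\big)+\ln(\ell+1)+2\,\mathbb E[d]\ln\nu .$$
Substitution into (2) completes the proof. ∎

We use two published results. First, ETH and the sparsification lemma imply that 3SAT with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ [21]. Second, Dinur's PCP theorem [22] provides a constant $c>0$ and a polynomial-time map from such formulas to 3CNF formulas with $N\le m_0\,\mathrm{polylog}\,m_0$ clauses. The map preserves satisfiability. If the input is unsatisfiable, at most $(1-c)N$ output clauses can be satisfied simultaneously.

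**Theorem 1.** *Assume ETH, and fix a rational $\alpha\in(0,1)$ and a constant $1\le\rho<1/\alpha$. No polynomial-time algorithm approximates $k$-ARW-Centrality with restart probability $\alpha$ within a factor $\rho$. This holds even if $G$ is simple, connected, undirected and unweighted, $\mathbf s$ is uniform on $Q$, and $D=V$.*

*Proof.* Fix a rational $\varepsilon\in(0,1/4)$ with $(1-3\varepsilon)^2/\alpha>\rho$. Apply the PCP theorem to a formula. Build the usual graph $J$, with a vertex for each literal occurrence, and with edges inside clauses and between contradictory literals. It has $\nu\le3N$ vertices. Its independence number is $N$ if the formula is satisfiable, and at most $(1-c)N$ otherwise. We may assume that $N$ is large.

*Construction.* Set
$$\ell=\lceil N^{3/4}\rceil,\qquad N_1=\binom N\ell,\qquad N_2=\binom N{2\ell},\qquad r=\lceil\varepsilon N_2/N_1\rceil .$$
For large $N$ we have $\varepsilon N_2\le rN_1\le2\varepsilon N_2$. The graph $G$ has three parts.

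- The query set $Q$ consists of the independent $2\ell$-sets of $J$.
- The middle part contains $r$ copies of every $\ell$-set of vertices of $J$. Each $A\in Q$ is adjacent to all copies of its halves.
- A clique $Z$ is joined to every middle node. Its size is $1+\lceil2n_0/(\alpha\varepsilon)\rceil$, where $n_0$ is the total size of the first two parts.

If $|Q|<N_2$, the formula is unsatisfiable and we stop. Otherwise we set
$$k=|Q|-N_2+rN_1 ,$$
so that $1\le k\le|Q|$. The construction takes time $2^{O(\ell\log N)}=2^{o(m_0)}$.

*Satisfiable case.* Let $I$ be an independent set of size $N$. Select every query node that is not a subset of $I$, and every copy of every $\ell$-subset of $I$. These are $k$ nodes. From each of the $N_2$ unselected query nodes, the walk $X$ hits a selected node at time one. Hence
$$1-p^*\le y:=\alpha N_2/|Q|.\tag{3}$$

*Unsatisfiable case.* We claim that every set $C$ of $k$ nodes satisfies
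$$1-p(C)\ge(1-3\varepsilon)^2N_2/|Q|.\tag{4}$$
Let $U=Q\setminus C$. The choice of $k$ gives $|U|=N_2-rN_1+|C\setminus Q|$. In particular,
$$|U|\ge(1-2\varepsilon)N_2\qquad\text{and}\qquad|C\setminus Q|\le|U|.$$
If $|U|\ge N_2/\alpha$, then (4) follows from Proposition 2. So assume $|U|<N_2/\alpha$.

Let $\mathcal W$ consist of the $\ell$-sets with at least $\varepsilon r$ copies in $C$. Then
$$|\mathcal W|\le\frac{N_2}{\alpha\varepsilon r}\le\frac{N_1}{\alpha\varepsilon^2}.$$
Let $\mathcal U$ consist of the query nodes with at least an $\varepsilon$ fraction of their halves in $\mathcal W$. From $1-z\ge e^{-z/(1-z)}$ we obtain
$$\frac{(2\ell)!\,N_2}{(\ell!\,N_1)^2}=\prod_{i=0}^{\ell-1}\Big(1-\frac{\ell}{N-i}\Big)\ge\exp\Big(-\frac{\ell^2}{N-2\ell}\Big).$$
If $\mathcal U$ is nonempty, Proposition 3 now yields
$$\ln\frac{|\mathcal U|}{N_2}\le2\ln\frac1{\alpha\varepsilon^2}-\ell^2\Big(\frac1{(1-c)N}-\frac1{N-2\ell}\Big)+O(\sqrt\ell\,\log N).$$
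The negative term has order $N^{1/2}$, and the other terms are $O(N^{3/8}\log N)$. Thus $|\mathcal U|\le\varepsilon N_2$ for large $N$, and $|U\setminus\mathcal U|\ge(1-3\varepsilon)N_2$.

Start the walk $X$ at some $A\in U\setminus\mathcal U$. Its first step chooses a uniform half and a uniform copy, so $\Pr[X_1\in C]\le2\varepsilon$. Every node outside $Q$ has at least $|Z|-1$ neighbors, and at most $n_0+k\le2n_0$ of them lie outside $Z\setminus C$. Hence, for each $t\ge2$, the probability that $t$ is the first time after time one with $X_t\notin Z\setminus C$ is at most $\alpha\varepsilon$. Therefore
$$\mathbb E\big[\theta^{\tau_C}\mid X_0=A\big]\le2\varepsilon+\alpha\varepsilon\sum_{t\ge2}\theta^t\le3\varepsilon .$$
Summing over $A\in U\setminus\mathcal U$ proves (4).

*The gap.* Put $v=y/(\alpha(1-y))>0$. By (1) and (3), a satisfiable formula gives $\mathrm{OPT}\le v$. By (4), an unsatisfiable formula gives $1-p(C)>\rho y$, and hence $\mathrm{ac}(C)>\rho v$, for every $k$-set $C$. Running a $\rho$-approximation and evaluating its output would decide 3SAT in time $2^{o(m_0)}$. ∎

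The same reduction excludes randomized algorithms under the randomized version of ETH.

## VI. Algorithms

Define
$$\Gamma(z)=\frac{\alpha z}{1-\theta z},\qquad0\le z\le1 .$$
This function is increasing, convex and $(1/\alpha)$-Lipschitz, and $\alpha z\le\Gamma(z)\le z$. Since $1-\Gamma(z)=(1-z)/(1-\theta z)$, we have
$$\frac{1-\Gamma(p^*)}{\alpha\,\Gamma(p^*)}=\frac{\mathrm{OPT}}{\alpha}.\tag{5}$$
So ratio $1/\alpha$ amounts to finding a set with $p(C)\ge\Gamma(p^*)$. A bound that loses a constant fraction of $p^*$ is not enough, because $\Gamma(p^*)\to1$ as $p^*\to1$.

### A. Relaxation and rounding

Let $R_t=\{X_0,\dots,X_t\}$. For $x\in[0,1]^V$ write $x(R)=\sum_{v\in R}x_v$, and define
$$L(x)=\alpha\sum_{t\ge0}\theta^t\,\mathbb E\min\{1,x(R_t)\},\qquad F(x)=\alpha\sum_{t\ge0}\theta^t\,\mathbb E\Big[1-\prod_{v\in R_t}(1-x_v)\Big].$$
Both equal $p(C)$ at the indicator vector of $C$. We will maximize the concave function $L$ and then round without decreasing $F$. The definitions of $p$, $L$ and $F$ make sense for any distribution on node sequences, which lets us apply them to a sample of walks.

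**Proposition 4 (Rounding with restarts).** *For any distribution on node sequences and any $x\in[0,1]^V$, we have $F(x)\ge\Gamma(L(x))$.*

*Proof.* By convexity of $\Gamma$, it suffices to treat a single sequence. Put $y_t=\min\{1,x(R_t)\}$, $y_{-1}=0$ and $a_t=y_t-y_{t-1}$. Then $a_t\le x_{X_t}$, and $a_t=0$ at repeated visits. Hence $\prod_{v\in R_t}(1-x_v)\le\prod_{j\le t}(1-a_j)$. Summation by parts gives
$$L(x)=\lambda(a):=\sum_t\theta^ta_t,$$
$$F(x)\ge\sum_t\theta^ta_t\prod_{j<t}(1-a_j)\ge\varphi(a):=\sum_t\theta^ta_t\Big(1-\sum_{j<t}a_j\Big).$$

We prove $\varphi(a)\ge\Gamma(\lambda(a))$ for every finitely supported nonnegative sequence $a$ with sum at most one, by induction on its length. The zero sequence gives equality, and so does $a_0=1$. Otherwise write $a=(1-b,\,ba')$, where $0<b\le1$ and $a'$ is a shorter sequence of the same kind. Set
$$z=1-\theta\lambda(a')\in[\alpha,1],\qquad w=b\alpha(1-z).$$
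Then $1-\lambda(a)=bz$ and $1-\varphi(a)=b-b^2\theta\varphi(a')$. By induction, $\theta\varphi(a')\ge\alpha(1-z)/z$. Therefore
$$1-\varphi(a)\le\frac{b(z-w)}{z}\le\frac{bz}{z+w}.$$
On the other hand,
$$1-\theta\lambda(a)=\alpha+\theta bz=z+w-(1-b)(z-\alpha)\le z+w .$$
Thus $1-\varphi(a)\le(1-\lambda(a))/(1-\theta\lambda(a))=1-\Gamma(\lambda(a))$. ∎

A walk is *frozen at time $T$* if it stays at $X_T$ from then on. For a weighted list of frozen walks, let $\hat p$ denote the corresponding function $p$, and let $\hat p^*$ be its maximum over $k$-subsets of $D$.

**Proposition 5.** *Given a weighted list of $M$ walks frozen at time $T\ge1$, and $\eta\in(0,1/2)$, one can find a $k$-set $C\subseteq D$ with*
$$\hat p(C)\ge\Gamma(\hat p^*)-3\eta/\alpha .$$
*The method is deterministic and uses $(M+k)\log n\cdot\mathrm{poly}(T,1/\alpha,1/\eta)$ arithmetic operations.*

The proof, in the Appendix, combines Proposition 4 with Frank–Wolfe steps and pipage rounding.

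### B. Matching the lower bound

The additive error in Proposition 5 matters only when $p^*$ is close to $1$ or to $0$. In those cases Proposition 2 shows that we can rank nodes by $\mathbf s$ or by PageRank, respectively.

> **Algorithm 1: RankOrRound**
>
> **Input:** an instance of Problem 1 and $\varepsilon\in(0,1/9]$.
>
> 1. Let $C_1$ be the $k$ candidates of largest $\mathbf s$-value. If $\mathbf s(C_1)\ge1-\varepsilon$, return $C_1$.
> 2. Set $\eta=\alpha^2\varepsilon^2/7$. Sample $M=\lceil(k+2)\ln n/(2\eta^2)\rceil$ independent walks without restarts, frozen at time $T=\lceil\alpha^{-1}\ln(1/\eta)\rceil$.
> 3. Compute $C_2$ by Proposition 5. If $\hat p(C_2)\ge2\alpha\varepsilon$, return $C_2$.
> 4. For $i=1,2,\dots$, compute $\pi_i=\alpha\sum_{t<i}\theta^t\mathbf s\mathbf P^t$, and let $C_3$ be the $k$ candidates of largest $\pi_i$-value. Return $C_3$ as soon as $\theta^i\le\varepsilon\,\pi_i(C_3)$.

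**Theorem 2.** *With probability at least $1-1/n$, Algorithm 1 returns a set $C$ with*
$$\mathrm{ac}(C)\le\frac{1+6\varepsilon}{\alpha}\,\mathrm{OPT}.$$
*The number of arithmetic operations is*
$$O\Big(\frac m\alpha\log\frac{2+\mathrm{OPT}}{\alpha\varepsilon}\Big)+k\log^2n\cdot\mathrm{poly}(1/\alpha,1/\varepsilon),$$
*and $\mathrm{OPT}\le|Q|/\alpha$ if $Q\subseteq D$. For fixed $\alpha$ and $\varepsilon$, the same ratio is attained in deterministic polynomial time.*

*Proof.* Suppose that Step 1 returns. Proposition 2 gives
$$1-p(C_1)\le1-\mathbf s(C_1)\le1-\mathbf s(C^*)\le(1-p^*)/\alpha .$$
Also $p(C_1)\ge1-\varepsilon\ge(1-\varepsilon)p^*$. By (1), $\mathrm{ac}(C_1)\le\mathrm{OPT}/(\alpha(1-\varepsilon))$.

Otherwise Proposition 2 gives $1-p^*\ge\alpha\varepsilon$. Freezing changes each $p(C)$ by at most $\theta^T\le\eta$. By Hoeffding's inequality and a union bound over at most $n^k$ sets, with probability at least $1-1/n$ we have $|\hat p(C)-p(C)|\le2\eta$ for all $k$-sets. Assume this event. Then
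$$\min\{\hat p(C_2),p(C_2)\}\ge\Gamma(p^*)-7\eta/\alpha=\Gamma(p^*)-\alpha\varepsilon^2.\tag{6}$$

Suppose that Step 3 returns. Then $p(C_2)\ge\alpha\varepsilon$, and we also know that $1-\Gamma(p^*)\ge1-p^*\ge\alpha\varepsilon$. So (6) implies
$$1-p(C_2)\le(1+\varepsilon)(1-\Gamma(p^*)),\qquad\Gamma(p^*)\le(1+\varepsilon)\,p(C_2).$$
By (1) and (5), $\mathrm{ac}(C_2)\le(1+\varepsilon)^2\,\mathrm{OPT}/\alpha$.

If the algorithm reaches Step 4, then (6) gives $\alpha p^*\le\Gamma(p^*)\le3\alpha\varepsilon$. The vector $\pi-\pi_i$ is nonnegative and has total mass $\theta^i$. At termination, therefore,
$$\alpha p^*\le\pi(C^*)\le\pi_i(C_3)+\theta^i\le(1+\varepsilon)\,p(C_3).$$
It follows that
$$\mathrm{ac}(C_3)\le\frac{1+\varepsilon}{\alpha^2p^*}\le\frac{1+\varepsilon}{1-3\varepsilon}\cdot\frac{\mathrm{OPT}}{\alpha}.$$
For $\varepsilon\le1/9$, all three ratios are at most $(1+6\varepsilon)/\alpha$.

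We turn to the running time. After $O(m)$ preprocessing, each step of a walk is sampled in constant time. Proposition 5 then bounds the cost of Steps 2 and 3. Each iteration of Step 4 costs $O(m)$. Since $\pi_i(C_3)\ge\alpha p^*-\theta^i$, the loop ends once $\theta^i\le\varepsilon\alpha p^*/2$, and $1/p^*=1+\alpha\,\mathrm{OPT}$. If $Q\subseteq D$, then $p^*\ge1/|Q|$, so $\mathrm{OPT}\le|Q|/\alpha$.

For the deterministic version, replace the sample by all walks of length $T$, weighted by their probabilities. There are at most $n^{T+1}$ of them, and $T$ is a constant. Also, $\log(1/p^*)$ is polynomial in the input size, because some candidate is reached with positive probability in fewer than $n$ steps. ∎

### C. Absorbing centrality gain

The gain defined in [1] is $\mathrm{acg}(C)=\min_{v\in D}\mathrm{ac}(\{v\})-\mathrm{ac}(C)$. The same relaxation improves its guarantee, through a second inequality that is proved in the Appendix.

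**Proposition 6.** *Let $a_0,a_1,\ldots\ge0$ have partial sums $y_t\le1$, let $0\le T_0\le\infty$, and put $\beta=1-1/e+\sqrt\alpha/32$. Then*
$$\sum_{t<T_0}\theta^t\Big(1-\prod_{j\le t}(1-a_j)\Big)\ge\beta\sum_{t<T_0}\theta^ty_t .$$

**Theorem 3.** *For fixed $\alpha\in(0,1)$, a randomized polynomial-time algorithm returns, with probability at least $1-1/n$, a $k$-set $C\subseteq D$ with*
$$\mathrm{acg}(C)\ge\big(1-1/e+\sqrt\alpha/40\big)\,\mathrm{acg}(C^*).$$

*Proof.* If $k\le320/\sqrt\alpha$, use exhaustive search. Otherwise let $u$ be the best single candidate, and define
$$g(C)=p(C\cup\{u\})-p(\{u\})=\alpha\sum_{t\ge0}\theta^t\Pr[\tau_C\le t<\tau_{\{u\}}].$$
By (1), $\mathrm{acg}(C\cup\{u\})$ is a concave increasing function of $g(C)$ that vanishes at zero. Also $\mathrm{acg}(C^*)\le\mathrm{acg}(C^*\cup\{u\})$. So it suffices to find a $(k-1)$-subset of $D\setminus\{u\}$ that attains the stated fraction of $g(C^*)$. By submodularity, the best such set has value $g^*\ge(1-1/k)\,g(C^*)$.

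Compute $\sigma_v=\mathbb E[\theta^{\tau_D};X_{\tau_D}=v]$ for $v\in D\setminus\{u\}$ by solving linear systems. If $\sigma=0$, all values of $g$ on subsets of $D$ vanish and we are done. Otherwise, by the strong Markov property, starting the walk from the normalized vector $\sigma$ multiplies these values by a common factor. After this rescaling $g^*\ge\alpha/n$, as is seen by selecting the most likely starting node.

Polynomially many frozen walks now estimate $g$ on all $(k-1)$-sets within $\alpha^{3/2}/(1000n)$, with probability at least $1-1/n$. On this sample, cut off the sums defining $L$ and $F$ at $t<\tau_{\{u\}}$. Maximize $L$ with budget $k-1$ by linear programming, and apply pipage rounding as in the Appendix. Proposition 6, applied to each walk with the increments $a_t$ of Proposition 4, gives $F\ge\beta L$. The resulting set has true value at least $(\beta-\sqrt\alpha/500)\,g^*$. The theorem follows from $\frac1{32}-\frac1{500}-\frac1{320}>\frac1{40}$. ∎

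## VII. Conclusions

Under ETH, the approximation threshold of absorbing random-walk centrality with a fixed restart probability equals the mean time between restarts. For the value $\alpha=0.15$ used in [1], it is $20/3$. Personalized PageRank approaches this ratio when absorption is slow, and a ranking by starting probability approaches it when absorption is almost immediate. Rounding on a small sample of walks covers the range in between.

We have not determined the threshold when $D=Q$ and starts are uniform, or when $(1+\varepsilon)k$ nodes may be selected. The optimal ratio for the gain at a given $\alpha$ also remains open.

## Appendix

### A. Proposition 5

*Proof.* All functions here refer to the given list of walks. Let $D'$ consist of the candidates visited by these walks, padded with other candidates to size at least $k$. This restriction does not change $\hat p^*$. We work in the polytope $\{x\in[0,1]^{D'}:\sum_vx_v=k\}$.

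*Maximization.* Define a concave function $h$ by $h(0)=0$ and
$$h'(y)=\min\{1,\max\{0,(1-y)/\eta\}\}.$$
Then $h'$ is $(1/\eta)$-Lipschitz, and $\min\{1,y\}-\eta\le h(y)\le\min\{1,y\}$. Let $\tilde L$ be $L$ with $h$ in place of $\min\{1,\cdot\}$.

Start at any vertex of the polytope and put $\gamma=\alpha^2\eta^2$. Repeatedly replace $x$ by $(1-\gamma)x+\gamma\mathbf 1_S$, where $S$ holds the $k$ largest coordinates of $\nabla\tilde L(x)$. One step costs $O(MT+k)$ operations, using prefix and suffix sums along each walk.

Let $\Delta=\max\tilde L-\tilde L(x)$. By concavity, the first-order increase in a step is at least $\gamma\Delta$. Since $|R_t|\le t+1$, the second-order loss is at most
$$\frac{\gamma^2}{2\eta}\,\alpha\sum_{t\ge0}\theta^t(t+1)^2\le\frac{\gamma^2}{\eta\alpha^2}=\gamma\eta .$$
So a step replaces $\Delta$ by at most $(1-\gamma)\Delta+\gamma\eta$. Initially $\Delta\le1$, and after $\lceil\gamma^{-1}\ln(1/\eta)\rceil$ steps $\Delta\le2\eta$. Then $L(x)\ge\hat p^*-3\eta$, and Proposition 4 gives $F(x)\ge\Gamma(\hat p^*)-3\eta/\alpha$.

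*Rounding.* Take two fractional coordinates $u$ and $v$. Along the line $x+t(\mathbf e_u-\mathbf e_v)$, the function $F$ is a quadratic with nonnegative leading coefficient. Moving to the better endpoint inside the polytope therefore makes one coordinate integral without decreasing $F$. As $k$ is an integer, a single fractional coordinate cannot remain. The process ends at a $k$-set $C$ with $\hat p(C)\ge F(x)$.

Process the fractional coordinates in rounds of disjoint pairs, so that $O(\log n)$ rounds suffice. A pair requires evaluating only the walks that contain one of its nodes.ance Each walk is thus evaluated $O(T)$ times per round, and a round costs $O(MT^2+k)$ operations. ∎

### B. Proposition 6

*Proof.* All sums run over indices below $T_0$. Put $q_t=y_t(1-y_t)$ and $S_t=\sum_{j\le t}a_j^2\le1$. From $1-a\le e^{-a-a^2/2}$ we get
$$1-\prod_{j\le t}(1-a_j)\ge(1-e^{-y_t})+e^{-1}\big(1-e^{-S_t/2}\big).$$
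On $[0,1]$, the function $1-e^{-y}-(1-1/e)y-y(1-y)/(2e)$ is concave and vanishes at both ends, so it is nonnegative. Concavity also gives $1-e^{-S/2}\ge(1-e^{-1/2})S$ for $S\in[0,1]$. Both $1/(2e)$ and $e^{-1}(1-e^{-1/2})$ exceed $1/7$, so
$$1-\prod_{j\le t}(1-a_j)\ge(1-1/e)\,y_t+\tfrac17(q_t+S_t).\tag{7}$$

Let $\psi(y)=3y^2-2y^3$. On $[0,1]$ it satisfies $\psi(y)\ge y^2$ and $|\psi''|\le6$. Put $y_{-1}=0$. Taylor's formula at $y_j$, together with $q_j\le1/4$, gives
$$\psi(y_j)-\psi(y_{j-1})\le6q_ja_j+3a_j^2\le3\sqrt{q_j}\,a_j+3a_j^2\le\frac32\sqrt\alpha\,q_j+\frac{9a_j^2}{2\sqrt\alpha}.$$
Multiply by $\sqrt\alpha\,W_j$, where $W_j=\sum_{j\le t<T_0}\theta^t\le\theta^j/\alpha$, and sum over $j$. This yields
$$\sqrt\alpha\sum_t\theta^ty_t^2\le\frac32\sum_t\theta^tq_t+\frac92\sum_t\theta^tS_t .$$
Since $y_t=y_t^2+q_t$, it follows that
$$\sqrt\alpha\sum_t\theta^ty_t\le\frac92\sum_t\theta^t(q_t+S_t).$$
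Combining this with (7) proves the claim, because $2/63>1/32$. ∎
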